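# Gradient Descent on PolarReg's Angular Penalty Converges Globally in Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

PolarReg fights feature collapse by matching the pairwise inner products of embedding directions to those of uniform directions. Its population penalty vanishes only at the uniform distribution, but this does not say whether training gets there. We answer this for small fixed gradient steps taken on the directions, in every dimension $d\ge3$.

Our first result is global convergence. From any initial distribution with finite relative entropy $H_0$, population gradient descent converges to the uniform distribution. After $K$ steps of size $h$ the penalty is at most $6H_0/(hdK)$, and the dependence on $K$ is optimal.

Our second result covers minibatches, an alignment term, and arbitrary initializations, including total collapse. It assumes a small random jitter, and that the encoder fits its update targets closely. A regularization weight of order $d$, batches of size $\tilde O(d)$ and $\tilde O(d)$ epochs then give nearly full effective rank, on average over training.

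Our third result shows that, for worst-case data, a weight of order $d$ is necessary even for global minimizers.

## 1. Introduction

A joint-embedding architecture is trained to give similar embeddings to different views of an image. A constant encoder does this perfectly, so a second term must keep the embeddings spread out. LeJEPA [2] uses a test for isotropic Gaussianity. Das and Chaudhari [5] replace it by PolarReg, which constrains magnitudes and directions separately. The term responsible for preventing rank collapse is the angular penalty. For unit vectors $X=(x_1,\dots,x_b)$ in $\mathbb R^d$ and $n=\binom b2$, it is

$$\ell(X)=\frac1n\sum_{i<j}(s_{ij}-q_{ij})^2,\qquad s_{ij}=\langle x_i,x_j\rangle. \tag{1}$$

Here $q_{ij}=Q((l-\frac12)/n)$ when $s_{ij}$ is the $l$-th smallest inner product, with ties broken by a fixed rule. The function $Q$ is the quantile function of $\mathcal C_d$, the law of the inner product of two independent uniform directions.

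The guarantees in [5] are static: embeddings that match the target marginals are not collapsed, and collapsed batches have a large penalty. They leave open whether gradient descent makes the penalty small. There are reasons for doubt. The penalty is not convex. Its gradient jumps whenever two inner products change order. It also leaves every linear subspace invariant, so collapsed stationary points exist.

**Our first result is that, for $d\ge3$ and small steps, population gradient descent on the angular penalty converges to the uniform distribution from every initialization of finite relative entropy (Theorem 1).** No noise is needed. The initial density need not be smooth, bounded or fully supported.

**Our second result is a guarantee for minibatch training with an alignment term, from any initialization, when each update is slightly jittered (Theorem 2).** It bounds the time average of the expected batch penalty (1), for any dataset size and any order of batches. The encoder enters only through the error with which it fits its targets. A batch size nearly linear in $d$ suffices (Corollary 1).

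**Our third result is that the dependence on the regularization weight $\lambda$ is sharp (Theorem 3).** In the setting of Theorem 2, with long training, large batches and accurate fitting, the effective rank that can be guaranteed for all data is of order $\min(\lambda,d)$.

The convergence results come from one mechanism: a gradient step on the angular penalty expands volume, on average, in proportion to the penalty. Entropy arguments of this kind have been used for other objectives [3, 4, 10]. Appendix A discusses this earlier work, and Appendix B contains all proofs.

## 2. Methods

Throughout, $d\ge3$ and the step size satisfies $0<h\le1/60$. The letter $C$ denotes absolute constants.

### 2.1 The gradient step of PolarReg

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\sigma$ the uniform distribution on it. Write $\Pi(z)=z/|z|$ and $P_x=I-xx^\top$. A bar denotes the average over the pairs of a batch. The law $\mathcal C_d$ has mean $0$, variance $1/d$ and density $w(s)\propto(1-s^2)^{(d-3)/2}$.

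PolarReg sends $x_i$ to the target

$$\Pi(x_i+hg_i),\qquad g_i=\frac1{b-1}\sum_{j\ne i}(q_{ij}-s_{ij})P_{x_i}x_j. \tag{2}$$

In [5], $h$ is set by a Gauss–Newton rule. We keep it fixed.

For a distribution $\mu$ on $\mathbb S$, let $\nu_\mu$ be the law of $s=\langle x,y\rangle$ for independent $x,y\sim\mu$. The population penalty is $\ell(\mu)=W_2^2(\nu_\mu,\mathcal C_d)$.

If $\mu$ has a density, the distribution function $F$ of $\nu_\mu$ is continuous. Then $T_\mu=Q\circ F$ is the optimal map from $\nu_\mu$ to $\mathcal C_d$. The population step pushes $\mu$ forward by

$$x\mapsto\Pi(x+hg_\mu(x)),\qquad g_\mu(x)=\int(T_\mu(s)-s)\,P_xy\,d\mu(y). \tag{3}$$

Following [5], we measure effective rank by the participation ratio $\mathrm{PR}=1/\operatorname{tr}(\Sigma^2)\le d$, where $\Sigma=\mathbb E[xx^\top]$. Since $\operatorname{tr}(\Sigma^2)=\mathbb E s^2$, the triangle inequality gives

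$$1/\mathrm{PR}(\mu)\le\big(d^{-1/2}+\ell(\mu)^{1/2}\big)^2,\qquad \overline{s^2}\le\big(d^{-1/2}+\ell(X)^{1/2}\big)^2. \tag{4}$$

The second bound uses $\overline{q^2}\le1/d$. This holds because $w$ is symmetric and unimodal, so $Q^2$ is convex and the midpoint rule underestimates its integral.

We write $H(\mu)=\mathrm{KL}(\mu\|\sigma)\ge0$. For a random configuration $X\in\mathbb S^N$, $H(X)$ is the relative entropy of its law with respect to $\sigma^{\otimes N}$.

### 2.2 Sorting makes the gradient step expand volume

Suppose $T=T_\mu$ is smooth, and put $e=s-T(s)$. The mean divergence of the field in (3) is

$$\int\operatorname{div}g_\mu\,d\mu=-\int\big[(1-s^2)(1-T'(s))-(d-1)se\big]\,d\nu_\mu(s).$$

This depends on $\mu$ only through a one-dimensional law. The term $T'$ arises because the targets are assigned by sorting. The next lemma shows that it makes the mean divergence at least of order $d\,\ell(\mu)$. The lemma has a spare quadratic term, which will pay for a finite step size.

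For a nondecreasing $T:[-1,1]\to[-1,1]$, define, wherever $T'$ exists,

$$e=s-T(s),\qquad a=\max(1-T'(s),-2),$$

$$D_T(s)=(1-s^2)\Big(a+\frac{a^2}4\Big)-(d-1)se+\frac d3e^2. \tag{5}$$

**Lemma 1 (Transport inequality for inner products).** *Let $T$ be an increasing piecewise linear bijection of $[-1,1]$. Let $\nu$ be a probability distribution with no mass on the knots of $T$. Suppose that $\nu(I)=\mathcal C_d(T(I))\le p$ for every linear piece $I$. Then $\int D_T\,d\nu\le14\,d\,p$.*

The law $\nu$ may be discrete, so the lemma applies directly to the inner products of a batch.

## 3. Results

### 3.1 Gradient descent converges to uniform directions

**Theorem 1 (Global convergence).** *Let $H_0=H(\mu_0)<\infty$, and let $\mu_k$ be the iterates of (3).*

*(a) For every $k\ge0$ and $K\ge1$,*

$$H(\mu_{k+1})\le H(\mu_k)-\frac{hd}6\,\ell(\mu_k),\qquad \ell(\mu_K)\le\frac{6H_0}{hdK}.$$

*Moreover, $\mu_K\to\sigma$ weakly.*

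*(b) Draw $b$ points independently from $\mu_0$, and let $X_k$ be their iterates under (2). Almost surely, for every $K\ge1$,*

$$\limsup_{b\to\infty}\ \sup_{k\ge K}\ \ell(X_k)\le\frac{6H_0}{hdK}.$$

*(c) For every $K\ge d^{3/2}/h$ there is a $\mu_0$ with $0<H_0<\infty$ and $\ell(\mu_K)\ge H_0/(176\,h\,d^{3/2}K)$.*

The rate in (a) depends on the dimension only through $H_0/d$, the relative entropy per coordinate. If this is bounded, (4) shows that the effective rank is at least of order $\min(hK,d)$. Part (c) shows that the bound is sharp up to a factor $O(\sqrt d)$.

Every distribution acquires finite relative entropy after an arbitrarily small smoothing. Hence no distribution other than $\sigma$ is a stable equilibrium.

### 3.2 Jittered minibatch training escapes collapse

Consider a dataset of $N$ directions $X\in\mathbb S^N$. At step $k$ we are given:

- a batch $B_k$ of size $b\ge2$;
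- a set $I_k\supseteq B_k$ of embeddings that the update may change;
- a smooth task loss $U_k$ on $\mathbb S^N$ with $|\nabla_iU_k|\le1$ and $\|\operatorname{Hess}U_k\|_{\rm op}\le2$.

This schedule is fixed in advance, or is random and independent of the jitter defined below.

The main example of a task loss is alignment. Let $W_{ij}\ge0$ be symmetric weights on positive pairs, with zero diagonal and row sums at most 1, and set

$$\mathcal A(X)=\frac1N\sum_{i,j}W_{ij}|x_i-x_j|^2,\qquad U=\frac N4\mathcal A. \tag{6}$$

This $U$ satisfies the two bounds, the second by (9) below.

To *jitter* $x$ at scale $r\in(0,1]$ is to replace it by $\Pi(x+r\zeta/\sqrt d)$, with a fresh $\zeta\sim\mathrm N(0,I_d)$. Training starts from an arbitrary configuration, in which every point is jittered once to give $X_0$. Fix a weight $\lambda\in[1,\infty]$. Step $k$ has three parts.

1. **Targets.** For $i\in B_k$, set $x_i^*=\Pi(x_i+hg_i-\frac h\lambda\nabla_iU_k)$, with $g_i$ computed on the batch. For other $i$, set $x_i^*=x_i$.
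2. **Fit.** The encoder returns $Y\in\mathbb S^N$ with $y_i=x_i$ outside $I_k$ and $\mathbb E\sum_i|y_i-x_i^*|^2\le b\varepsilon^2$. Its errors may depend arbitrarily on the past.
3. **Jitter.** The points $y_i$ with $i\in I_k$ are jittered, giving $X_{k+1}$.

Free embeddings have $I_k=B_k$ and $\varepsilon=0$. For $b=N$ and the task loss (6), the targets are a Riemannian gradient step on $\mathcal A+\lambda\ell$. Some perturbation is needed for arbitrary initializations, since that step preserves subspaces.

**Theorem 2 (Minibatch training).** *Let $\ell_k$ be the penalty (1) of the batch $B_k$ of $X_k$. For every $k_0\ge0$ and $K\ge1$,*

$$\frac1K\sum_{k=k_0}^{k_0+K-1}\mathbb E\,\ell_k\le C\left[\frac{N\log(2/r)}{hbK}+\frac1\lambda+\frac{\varepsilon^2}{hr^2}+\Psi\right], \tag{7}$$

*where, with $M$ ranging over integers,*

$$\Psi=\min_{1\le M\le b}\left(\frac1M+\frac h{M^2r^2}+\frac{M\log(bd/r)}{hbd}\right).$$

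The first term decays with the number of epochs $bK/N$, and depends on the jitter only logarithmically. The last term is the cost of a finite batch. For fixed $d,h,r$ it is $O(b^{-1/2}\log b)$. The bound holds on every window of $K$ steps, so it also rules out a lasting collapse late in training.

**Corollary 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $\delta,\omega\in(0,1)$ and $L=\log(d/(\delta\omega))$. Take*

$$h=\frac1{60},\qquad E=\frac{C_1dL}\delta,\qquad K=\Big\lceil\frac{EN}b\Big\rceil,\qquad r^2=\frac\omega E,$$

*and suppose that*

$$\lambda\ge\frac{C_2d}\delta,\qquad b\ge\frac{C_2dL^2}{\delta^2\sqrt\omega},\qquad\varepsilon^2\le\frac{r^2\delta}{C_2d}.$$

*Then the left side of (7) is at most $\delta/d$. If, in addition, each $B_k$ is a uniformly random subset independent of $X_k$, then the whole dataset satisfies*

$$\frac1K\sum_{k=k_0}^{k_0+K-1}\mathbb E\frac1{\mathrm{PR}(X_k)}\le\frac{(1+\sqrt\delta)^2}d+\frac1N.$$

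The spreading here is done by the gradient. When $I_k=B_k$, each embedding is jittered about $E$ times, with total variance about $\omega$. For small $\omega$, this jitter alone would leave a totally collapsed dataset with effective rank close to 1.

### 3.3 The weight must grow linearly with the dimension

**Theorem 3 (Sharpness in the weight).** *Let $1\le\lambda\le d/128$ and $m=\lceil3\lambda\rceil$. Let $W$ consist of $m$ disjoint cliques of equal size at least 2, with equal weights and row sums 1. Then every global minimizer of $\mathcal A+\lambda\ell$ on $\mathbb S^N$ has*

$$\mathrm{PR}\le32\lambda,\qquad\ell\ge\frac1{128\lambda}.$$

*Furthermore, the term $1/\lambda$ in (7) cannot be replaced by any function of $\lambda$ that is $o(1/\lambda)$.*

With uniformly random batches and $N\ge d$, and when the other terms of (7) are negligible, Theorem 2 and (4) bound the average of $1/\mathrm{PR}$ by $C(1/d+1/\lambda)$. Theorem 3 shows that exact global optimization can guarantee no more, up to a constant.

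**Scope.** The theorems concern directions only. They use a small fixed step in place of the Gauss–Newton step of [5], and the task loss acts on the same directions as the penalty. We assume, and do not prove, that a network can fit its targets. We make no claim that training minimizes the alignment term.

# Supplementary Material

## A. Related work

The penalty (1), the step (2) and the second-moment comparison behind (4) are due to Das and Chaudhari [5]. Jiang and Pham [7, Proposition 1] prove that $\nu_\mu=\mathcal C_d$ implies $\mu=\sigma$, for every probability distribution $\mu$ on the sphere. We use this to identify the limit. Wang and Isola [16] characterize the global minimizers of the contrastive uniformity loss. Arbel, Terver and Ponce [1] exclude stable collapse for the population gradient flow of an objective built from second moments. To our knowledge, no convergence theorem was known for the angular penalty.

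Differentiating entropy along the gradient flow of another functional is the flow interchange method of Matthes, McCann and Savaré [10]. The closest precedent for Theorem 1, and the model for its strategy, is the work of Cozzi and Santambrogio [4]. They obtain a $1/t$ rate for the continuous-time population sliced-Wasserstein flow toward a standard Gaussian. Lin and Rigollet [9] study flows of interaction energies with a fixed spectrally nonnegative kernel. In discrete time, [12] gives rates for sliced matching of Gaussian measures, and [13] proves convergence of finitely many particles to a critical point for a class of targets.

These results do not cover (1). The law being matched is quadratic in $\mu$, the interaction kernel changes along the trajectory, and the batch gradient is discontinuous.

Tracking the relative entropy of all particles jointly follows Banerjee, Balasubramanian and Ghosal [3]. Bounding a discrete step through its log-determinant is familiar from the same literature [8]. Perturbing gradient descent to leave saddle points is standard [6], and Lemma B.3(b) is an inequality of log-Harnack type [15]. Paying for a data-dependent choice with its entropy is in the spirit of [11]. The new ingredients here are Lemma 1 and its combination with a short description of the sorting map, which lets the entropy argument pass through the discontinuities.

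## B. Proofs

We use the chain rule, convexity, data processing and weak lower semicontinuity of relative entropy without comment. For a diffeomorphism $\Phi$, change of variables gives

$$H(\Phi(X))=H(X)-\mathbb E\log\operatorname{Jac}\Phi(X). \tag{8}$$

Along geodesics with velocities $\xi_i\perp x_i$, the inner products have derivatives

$$\dot s_{ij}=\langle\xi_i,x_j\rangle+\langle x_i,\xi_j\rangle,\qquad\ddot s_{ij}=2\langle\xi_i,\xi_j\rangle-s_{ij}(|\xi_i|^2+|\xi_j|^2). \tag{9}$$

Both $\dot s_{ij}^2$ and $|\ddot s_{ij}|$ are at most $2(|\xi_i|^2+|\xi_j|^2)$.

### B.1 Proof of Lemma 1

Let $S=T^{-1}$, $q\sim\mathcal C_d$ and $s=S(q)$, so that $e=s-q$. We first show that $\mathbb E D_T(s)\le0$ for this law of $s$.

**The slope term is bounded by a linear function of $S'$.** We claim that

$$a+a^2/4\le S'(q)-1.$$

If $T'\le3$, then $a=1-T'$ and $S'-1-a=a^2/T'\ge a^2/4$. If $T'>3$, the left side equals $-1$.

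**An integration by parts removes $S'$.** Put $\psi(z)=z-z^3/3$ and $G(q)=\psi(S(q))-\psi(q)$. Then $G$ is Lipschitz, $G(\pm1)=0$, and

$$G'=(1-s^2)S'-(1-q^2),\qquad G=e(1-q^2)-\frac{e^2(2q+s)}3.$$

Since $w'/w=-(d-3)q/(1-q^2)$, we have $\mathbb EG'=(d-3)\,\mathbb E[qG/(1-q^2)]$. Also,

$$(1-s^2)(S'-1)=G'+2qe+e^2,\qquad se=qe+e^2.$$

In the following expectation, the coefficient of $\mathbb E[qe]$ is therefore $(d-3)+2-(d-1)=0$. This leaves

$$\mathbb E\big[(1-s^2)(S'-1)-(d-1)se\big]=-\mathbb E\left[e^2\left(d-2+(d-3)\frac{q(2q+s)}{3(1-q^2)}\right)\right]. \tag{10}$$

**The coefficient of $e^2$ is at least $d/3$.** We have

$$q(2q+s)\ge2q^2-|q|\ge-(1-q^2)/7,$$

because $13z^2-7z+1$ has negative discriminant. So the inner bracket in (10) is at least $d-2-(d-3)/21$, which is at least $d/3$ for $d\ge3$. This proves $\mathbb ED_T(S(q))\le0$.

**Moving mass within the pieces costs little.** The law of $S(q)$ and the law $\nu$ give each piece $I$ the same mass, which is at most $p$. On $I$, the number $a$ is constant and $|a+a^2/4|\le5/4$.

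Regard (5) as a function of $(s,T)\in[-1,1]^2$. Its partial derivatives are at most $13d/3$ and $7d/3$ in absolute value. Hence $D_T$ oscillates on $I$ by at most $\frac d3(13|I|+7|T(I)|)$. The lengths $|I|$ sum to 2, and so do the lengths $|T(I)|$. The two integrals therefore differ by at most $\frac{40}3\,d\,p$. ∎

### B.2 Properties of a normalized gradient step

**Lemma B.1 (Volume).** *Let $V$ be smooth on $\mathbb S^b$, $b\ge1$, and let $v=-\nabla V$. Suppose that at each point $\operatorname{Hess}V\preceq A\preceq I/(2h)$ for a symmetric operator $A$. Then $\Phi(X)=(\Pi(x_i+hv_i))_i$ is a diffeomorphism, and*

$$\log\operatorname{Jac}\Phi\ge-h\operatorname{tr}A-h^2\|A\|_F^2-\tfrac d2h^2|v|^2.$$

*Proof.* Let $z_i=x_i+hv_i$. Its derivative along a tangent vector $\xi$ is

$$\xi_i-h(\operatorname{Hess}V\,\xi)_i-h\langle v_i,\xi_i\rangle x_i.$$

The derivative of $\Pi$ at $z_i$ is $|z_i|^{-1}$ times the projection onto $z_i^\perp$. This projection takes the same value on $x_i$ and on $-hv_i$. Its restriction to $x_i^\perp$ has determinant $|z_i|^{-1}$. Hence

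$$\operatorname{Jac}\Phi=\det\big(I-h\operatorname{Hess}V+h^2\operatorname{diag}(v_iv_i^\top)\big)\prod_i(1+h^2|v_i|^2)^{-d/2}.$$

The matrix dominates $I-hA\succeq I/2$. The bound follows from $\log(1-t)\ge-t-t^2$ for $t\le1/2$.

Finally, $\Phi$ is a local diffeomorphism of a compact connected manifold, hence a covering map. Since $d\ge3$, $\mathbb S^b$ is simply connected, so $\Phi$ is bijective. ∎

**Lemma B.2 (Descent).** *The step (3) does not increase $\ell(\mu)$. For $b=N$, $\lambda\in[1,\infty]$ and $U$ as in (6), the map $X\mapsto X^*$ does not increase $\ell+\mathcal A/\lambda$.*

*Proof.* Put $f_i=-\nabla_iU$ and $v_i=g_i+f_i/\lambda$. Let $\Gamma$ be the average of $|v_i|^2$. We have

$$|x_i^*-x_i|\le h|v_i|,\qquad|x_i^*-x_i-hv_i|\le h^2|v_i|^2/2.$$

So $s_{ij}^*-s_{ij}$ equals $h(\langle v_i,x_j\rangle+\langle x_i,v_j\rangle)$ up to an error of at most $h^2(|v_i|^2+|v_j|^2)$. Its square is at most $2h^2(|v_i|^2+|v_j|^2)$.

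Sorting gives the optimal assignment, so keeping the old targets $q_{ij}$ overestimates the new penalty. Using $|s_{ij}-q_{ij}|\le2$, we get

$$\ell(X^*)-\ell(X)\le-\frac{4h}N\sum_i\langle g_i,v_i\rangle+12h^2\Gamma,$$

$$\mathcal A(X^*)-\mathcal A(X)\le-\frac{4h}N\sum_i\langle f_i,v_i\rangle+4h^2\Gamma.$$

The total change is at most $(-4h+16h^2)\Gamma\le0$. For (3), replace averages by integrals and keep the old target $T_\mu(s)$. ∎

### B.3 Proof of Theorem 1

**A smooth approximation of the step expands volume.** Let $H(\mu)<\infty$, and let $T:[-1,1]\to[-1,1]$ be smooth and nondecreasing. Choose $\varphi$ with $\varphi'(s)=s-T(s)$, and set $V(x)=\int\varphi(\langle x,y\rangle)\,d\mu(y)$. Since $\varphi''\le a\le1$,

$$\operatorname{Hess}V(x)\preceq A(x):=\int\big[a\,(P_xy)(P_xy)^\top-se\,P_x\big]d\mu(y)\preceq3I.$$

Here $|P_xy|^2=1-s^2$. Jensen's inequality gives

$$\|A\|_F^2\le2\int[a^2(1-s^2)+de^2]\,d\mu(y),\qquad|\nabla V|^2\le\int e^2\,d\mu(y).$$

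Apply Lemma B.1 with $b=1$, and then (8). Since $2h\le1/4$ and $5h/2\le1/6$, the resulting map $\Phi_T$ satisfies

$$H((\Phi_T)_\#\mu)\le H(\mu)+h\int D_T\,d\nu_\mu-\frac{hd}6\int e^2\,d\nu_\mu. \tag{11}$$

**Proof of (a).** Choose $-1=t_0<\dots<t_M=1$ with $F(t_j)=j/M$. Let $T_M$ interpolate linearly between the points $(t_j,Q(j/M))$. By monotonicity and the uniform continuity of $Q$, $T_M\to T_\mu$ uniformly. Lemma 1 gives $\int D_{T_M}d\nu_\mu\le14d/M$.

Extend $T_M$ linearly beyond $\pm1$ and convolve it with a narrow even mollifier. This changes it only near the interior knots. The quantity $D_T$ is bounded uniformly in $T$, and $\nu_\mu$ has no atoms. We thus obtain smooth maps $T\to T_\mu$ with $\limsup\int D_T\,d\nu_\mu\le0$.

The corresponding maps $\Phi_T$ converge uniformly to (3). Lower semicontinuity in (11) gives the entropy inequality. In particular, every iterate has a density, so the iteration is well defined.

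Summing gives $\sum_{k<K}\ell(\mu_k)\le6H_0/(hd)$. The terms are nonincreasing by Lemma B.2, which proves the rate. Since $\ell$ is weakly continuous, every weak limit point has zero penalty, and so equals $\sigma$ by [7, Proposition 1]. Compactness gives convergence.

**Proof of (b).** Almost surely, the empirical measure of $X_0$ converges weakly to $\mu_0$. Suppose that the empirical measure of $X_k$ converges to $\mu_k$.

The empirical law of the $s_{ij}$ then converges to the atomless law $\nu_{\mu_k}$, so the distribution functions converge uniformly. Hence

$$\max_{i\ne j}|q_{ij}-T_{\mu_k}(s_{ij})|\to0,\qquad\ell(X_k)\to\ell(\mu_k).$$

The integrand in (3) is jointly continuous on a compact set, so $\max_i|g_i-g_{\mu_k}(x_i)|\to0$. Thus the empirical measure of $X_{k+1}$ converges to $\mu_{k+1}$.

By induction, $\ell(X_K)\to\ell(\mu_K)$. Lemma B.2 with $\lambda=\infty$ gives $\ell(X_k)\le\ell(X_K)$ for all $k\ge K$.

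**Proof of (c).** Let $\kappa^2=1/(11hK\sqrt d)$ and $\theta=d\kappa$, so that $\theta^2\le1/11$. For a unit vector $u$, take $d\mu_0=(1+\theta\langle u,x\rangle)\,d\sigma$. Its mean has norm $\kappa$. Comparison with the $\chi^2$-divergence gives $0<H_0\le d\kappa^2\le1/33$.

The law $\nu_{\mu_0}$ has density $(1+\theta^2s/d)w\ge w/2$. Its distribution function differs from that of $\mathcal C_d$ by

$$j(s)=-\frac{\theta^2(1-s^2)w(s)}{d(d-1)}.$$

The Benamou–Brenier formula [14, Theorem 8.1] bounds $W_2^2$ by the kinetic energy of any path between the two laws. For the linear path it gives $\ell(\mu_0)\le2\int j^2/w\le5\kappa^4$.

Let $f$ be the density of $\mu_k$. By (a) and Pinsker's inequality, $\int(1-f)_+d\sigma\le1/4$. We have

$$f(x)f(y)\ge1-(1-f(x))_+-(1-f(y))_+.$$

The inner product of a uniform direction with any independent direction has law $\mathcal C_d$. It follows that $\nu_{\mu_k}\ge\mathcal C_d/2$.

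The integral in (3) vanishes if $d\mu(y)$ is replaced by $d\sigma(y)$. With $e=s-T_{\mu_k}(s)$, Cauchy–Schwarz then gives

$$|g_{\mu_k}(x)|^2\le\int(\sqrt f-1)^2d\sigma\cdot\int2e^2(f(y)+1)\,d\sigma(y).$$

The first factor is at most $H(\mu_k)$. Integrating in $x$ and using $\mathcal C_d\le2\nu_{\mu_k}$,

$$\int|g_{\mu_k}|^2d\mu_k\le6H(\mu_k)\ell(\mu_k)\le30\,d\,\kappa^6.$$

In $K$ steps the mean therefore moves by at most $Kh\sqrt{30d}\,\kappa^3\le\kappa/2$. Since $\ell^{1/2}\ge\mathbb Es=|\mathbb Ex|^2$, we conclude that

$$\ell(\mu_K)\ge\frac{\kappa^4}{16}\ge\frac{H_0}{176\,h\,d^{3/2}K}.\qquad∎$$

### B.4 Properties of the jitter

We condition on the schedule, so that it is deterministic. The jitters within one step are regarded as performed in a fixed order.

**Lemma B.3.**

*(a) For every $k$, $H(X_k)\le\frac{Nd}2\log(1+r^{-2})$.*

*(b) Let $Y,Z$ be random configurations that agree outside a fixed set $I$. Let $Y^+$ be $Y$ with the points in $I$ jittered. Then*

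$$H(Y^+)\le H(Z)+\frac d{2r^2}\,\mathbb E|Y-Z|^2.$$

*(c) Let $\gamma$ be the smallest gap in the sorted list consisting of $-1$, $1$ and the $n$ inner products of the batch $B_k$ of $X_k$. Then $\mathbb E\log(1/\gamma)\le C\log(bd/r)$.*

Write $\tau=r^2/d$.

**Proof of (a).** By data processing, one jitter of a fixed point $x$ has relative entropy at most

$$\mathrm{KL}\big(\mathrm N(x,\tau I)\,\|\,\mathrm N(0,(\tau+1/d)I)\big)=\tfrac d2\log(1+r^{-2}).$$

Order the points of $X_k$ by the time of their most recent jitter. No point has moved since that time. So, given the earlier points, each point has a law that is a mixture of jitters of fixed points. The chain rule and convexity finish the proof.

**Proof of (b).** Let $Z_0$ be uniform. By rotation invariance, so is $Z_0^+$. Hence $H(Y^+)$ is at most the relative entropy of $(Z,Y^+)$ with respect to $(Z_0,Z_0^+)$.

By the chain rule, this is $H(Z)$ plus a conditional term. By convexity and data processing, the conditional term is at most

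$$\mathbb E\sum_{i\in I}\mathrm{KL}\big(\mathrm N(y_i,\tau I_d)\,\|\,\mathrm N(z_i,\tau I_d)\big)=\frac{\mathbb E|Y-Z|^2}{2\tau}.$$

**Proof of (c).** Let $z=x+\sqrt\tau\zeta$, let $u$ be a unit vector, and let $c\in[-1,1]$. We claim that

$$\mathbb P\big(|\langle\Pi(z),u\rangle-c|\le\eta\big)\le C(\eta/\tau)^{1/3}. \tag{12}$$

On this event, $|\langle z,u\rangle^2-c^2|z|^2|\le2\eta|z|^2$. Use an orthonormal basis that starts with $u$. The polynomial on the left has coefficient $\tau(1-c^2)$ on $\zeta_1^2$ and $-\tau c^2$ on $\zeta_2^2$. One of these is at least $\tau/2$ in absolute value.

A univariate quadratic with leading coefficient $\alpha$ lies in $[-\beta,\beta]$ on a set of length at most $2\sqrt{2\beta/|\alpha|}$. Also $\mathbb P(|z|^2>t)\le2/t$. Conditioning on the other coordinates, we bound the probability in (12) by $C\sqrt{\eta t/\tau}+2/t$. The choice $t=(\tau/\eta)^{1/3}$ proves (12).

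Now let $\eta\le1$, and consider two entries of the list. Among the points that they involve, let $x_i$ be the one jittered last. Condition on everything before that jitter.

- If $x_i$ occurs in only one entry, (12) bounds the probability that the entries are within $\eta$.
- Otherwise their difference is $\langle x_i,x_j-x_l\rangle$. If this is at most $\eta$ in absolute value, then either $1-s_{jl}\le\eta/2$ or $|\langle x_i,\Pi(x_j-x_l)\rangle|\le\sqrt\eta$. The first event is covered by the previous case, and the second by (12).

A union bound gives $\mathbb P(\gamma\le\eta)\le Cb^4(\sqrt\eta/\tau)^{1/3}$. Integrating this tail proves (c). ∎

### B.5 Proofs of Theorem 2 and Corollary 1

Fix an integer $1\le M\le b$ and a step $k$, and write $X=X_k$. We approximate the step by one of countably many diffeomorphisms. The choice depends on $X$, but it has a short description.

**Group the ranks into at most $4M$ blocks.** The target of rank $l$ lies in the interval $[Q((l-1)/n),Q(l/n)]$, which we call a slab. Mark the points $Q(j/M)$ and $-1+2j/M$ for $0<j<M$. For each marked point, choose a slab containing it and make that slab a block. The maximal runs of remaining slabs are the other blocks.

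There are at most $4M$ blocks, and they do not depend on $X$. A run has no marked point in its interior. So it has length at most $2/M$ and $\mathcal C_d$-mass at most $1/M$. A single slab has mass $1/n\le2/M$.

**Record where the blocks meet.** Let $R$ be the least positive integer with $4\cdot2^{-R}\le\gamma$, where $\gamma$ is as in Lemma B.3(c). It is finite almost surely.

For each interior block boundary $Q(l/n)$, choose a knot $t$ between the $l$-th and $(l+1)$-th smallest inner products. Take the least multiple of $2^{-R}$ there that is at distance at least $2^{-R}$ from both.

Let the label $J$ consist of $R$ and these knots. It is a function of $X$, and has a prefix code of length $O(MR)$. By Lemma B.3(c), its Shannon entropy satisfies

$$\operatorname{Ent}(J)\le CM\log(bd/r). \tag{13}$$

Take the piecewise linear bijection that fixes $\pm1$ and sends each knot to its block boundary. Together with the empirical law of the $s_{ij}$, it satisfies the hypotheses of Lemma 1 with $p=2/M$.

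Mollify it as in Section B.3, at radius $2^{-R-1}$, and call the result $T_J$. This smooth function depends only on $J$. Mollification does not change its value or derivative at any $s_{ij}$. Therefore

$$\overline{D_{T_J}(s)}\le\frac{28d}M,\qquad\overline{(T_J(s)-q)^2}\le\frac4{M^2}+\frac4n\le\frac{20}{M^2}. \tag{14}$$

For the second bound, $T_J(s_{ij})$ and $q_{ij}$ lie in the same block. Runs contribute at most $4/M^2$. Single slabs contribute at most $4/n$, because their squared lengths sum to at most 4. Finally, $n\ge b^2/4\ge M^2/4$.

**Each label defines a diffeomorphism.** Fix a value of $J$. Define $e$ and $a$ from $T_J$ as in (5), and let $\varphi'=e$. Holding the points outside the batch fixed, set

$$V=\frac1{b-1}\sum_{i<j\in B_k}\varphi(s_{ij})+\frac{U_k}\lambda.$$

Its negative gradient is $v_i=\tilde g_i-\nabla_iU_k/\lambda$. Here $\tilde g_i$ is $g_i$ with $q_{ij}$ replaced by $T_J(s_{ij})$.

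By (9), the Hessian of the first term of $V$ is dominated, on all of $\mathbb S^b$, by the form

$$A_0[\xi,\xi]=\frac1{b-1}\sum_{i<j}\big(a_{ij}\dot s_{ij}^2+e_{ij}\ddot s_{ij}\big)\le6|\xi|^2.$$

With $u_{ij}=P_{x_i}x_j$, its blocks are

$$(A_0)_{ii}=\frac1{b-1}\sum_{j\ne i}\big(a_{ij}u_{ij}u_{ij}^\top-s_{ij}e_{ij}P_{x_i}\big),\qquad(A_0)_{ij}=\frac{a_{ij}u_{ij}u_{ji}^\top+e_{ij}P_{x_i}P_{x_j}}{b-1}.$$

Hence

$$\operatorname{tr}A_0=b\,\overline{a(1-s^2)-(d-1)se},\qquad\|A_0\|_F^2\le4b\,\overline{a^2(1-s^2)+de^2}.$$

In the second bound, the diagonal blocks (by Jensen's inequality) and the off-diagonal blocks each contribute at most half.

The Hessian of $U_k$ in the batch coordinates has trace at most $2bd$ and squared Frobenius norm at most $4bd$. Also $|v|^2\le2b\,\overline{e^2}+2b/\lambda^2$.

Apply Lemma B.1 with $A=A_0+\operatorname{Hess}U_k/\lambda\preceq8I$. Leaving the other points unchanged, we obtain a diffeomorphism $\Phi_J$ of $\mathbb S^N$ with

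$$\log\operatorname{Jac}\Phi_J\ge-hb\,\overline{(1-s^2)(a+8ha^2)-(d-1)se}-9h^2bd\,\overline{e^2}-hbd\Big(\frac2\lambda+\frac{9h}{\lambda^2}\Big).$$

Since $8h\le1/4$ and $9h\le1/6$,

$$\log\operatorname{Jac}\Phi_J\ge-hb\,\overline{D_{T_J}}+\frac{hbd}6\,\overline{e^2}-\frac{3hbd}\lambda.$$

At the configuration that produced the label, (14) applies. It also gives $\overline{e^2}\ge\ell_k/2-20/M^2$. Thus

$$\log\operatorname{Jac}\Phi_J(X)\ge hbd\Big(\frac{\ell_k}{12}-\frac{32}M-\frac3\lambda\Big). \tag{15}$$

**Choosing the diffeomorphism from the data costs only the entropy of the label.** Let $Z=\Phi_J(X)$. Because $J$ is a function of $X$,

$$\sum_j\mathbb P(J=j)\,H(X\mid J=j)=H(X)+\operatorname{Ent}(J).$$

Apply (8) to each conditional law. Convexity of relative entropy then gives

$$H(Z)\le H(X)+\operatorname{Ent}(J)-\mathbb E\log\operatorname{Jac}\Phi_J(X). \tag{16}$$

**The jitter absorbs the approximation and fitting errors.** The map $\Pi$ is 1-Lipschitz outside the open unit ball. So (14) gives

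$$|Z-X^*|^2\le h^2\sum_i|\tilde g_i-g_i|^2\le\frac{20h^2b}{M^2}.$$

Therefore $\mathbb E|Y-Z|^2\le2b\varepsilon^2+40h^2b/M^2$. The configurations $Y$ and $Z$ agree outside $I_k$. Combining Lemma B.3(b) with (13), (15) and (16),

$$\frac{hbd}{12}\,\mathbb E\ell_k\le H(X_k)-H(X_{k+1})+CM\log\frac{bd}r+hbd\Big(\frac{32}M+\frac3\lambda\Big)+\frac{bd}{r^2}\Big(\varepsilon^2+\frac{20h^2}{M^2}\Big).$$

Sum over the window. The entropies telescope. The last is nonnegative, and the first is at most $Nd\log(2/r)$ by Lemma B.3(a). Dividing by $hbdK/12$ and minimizing over $M$ proves (7). The bound is linear in the mean squared fitting error, so it can be averaged over a random schedule. ∎

**Proof of Corollary 1.** We have $\log(2/r)\le C(L+\log C_1)$. For large $C_1$, the first term of (7) is therefore an arbitrarily small multiple of $\delta/d$.

Take $M=\lceil C_3(d/\delta)\sqrt{L/\omega}\rceil$. Then

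$$\frac1M\le\frac\delta{C_3d},\qquad\frac1{M^2r^2}\le\frac{C_1\delta}{C_3^2d}.$$

Fix a large $C_3$. For large $C_2$, the assumption on $b$ gives $M\le b$, and makes $M\log(bd/r)/b$ an arbitrarily small multiple of $\delta$. Indeed, this expression decreases in $b$, and at the smallest allowed $b$ the logarithm is $O(L+\log(C_1C_2))$.

The assumptions on $\lambda$ and $\varepsilon$ handle the remaining terms. So the right side of (7) is at most $\delta/d$.

For a uniformly random batch, every pair of distinct points is equally likely to appear. Hence

$$1/\mathrm{PR}(X_k)\le1/N+\mathbb E\big[\,\overline{s^2}\mid X_k\big].$$

Now apply (4) and Jensen's inequality. ∎

### B.6 Proof of Theorem 3

Write $\mathcal L=\mathcal A+\lambda\ell$, and note that $m\le4\lambda\le d/32$.

**Collapsing each clique gives a small objective.** Place the cliques at $m$ orthonormal vectors. Then $\mathcal A=0$ and $\overline{s^2}\le1/m$. So

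$$\ell\le(m^{-1/2}+d^{-1/2})^2\le\frac3{2m},$$

and $\mathcal L\le1/2$.

**A small objective forces a small rank.** Suppose that $\mathcal L\le1$. Let $\beta$ be the mean inner product of distinct points in the same clique. Then $\mathcal A=2(1-\beta)$, so $\beta\ge1/2$.

Such pairs make up at least a fraction $1/(2m)$ of all pairs. Hence $1/\mathrm{PR}\ge\overline{s^2}\ge1/(8m)$, and

$$\ell^{1/2}\ge(8m)^{-1/2}-d^{-1/2}\ge(32m)^{-1/2}.$$

Both bounds in the theorem therefore hold whenever $\mathcal L\le1$, and in particular at every global minimizer.

**Training stays in this set while the other terms of (7) vanish.** Start from the orthonormal configuration, with $b=N$, $\varepsilon=0$, $k_0=0$ and $K=\lceil r^{-1/2}\rceil$. By Lemma B.2, only the jitter can increase $\mathcal L$.

Sorting is nonexpansive in the Euclidean norm. So one round of jitter changes $\mathcal L$ by at most $C\lambda$ times the root mean square displacement of the points. That displacement has expectation at most $2r$. By Markov's inequality, $\mathcal L\le1$ throughout the run with probability at least $1-C\lambda\sqrt r$.

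Let $N\to\infty$ and then $r\to0$. The lower limit of the left side of (7) is at least $1/(128\lambda)$, while every term on the right other than $1/\lambda$ tends to zero. ∎
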